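\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times,amsmath,amssymb,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vh}{\bm{h}}
\newcommand{\ve}{\bm{e}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vm}{\bm{m}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\vell}{\bm{\ell}}
\newcommand{\one}{\bm{1}}
\newenvironment{pf}{\par\noindent\textbf{Proof}. }{\hfill$\blacksquare$\par\medskip}

\title{Robustness to Label Noise by Forward Correction:\\ a Direct Proof and its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

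\begin{abstract}
We give a short, complete proof of the forward correction theorem of Patrini, Rozza, Menon, Nock and Qu: if predictions are passed through the noise matrix before a strictly proper loss is applied, then training on noisy labels has the same population minimizers as ordinary training on clean ones. The proof is a single inequality, with no auxiliary link function and no inverse matrix. It is simpler than the original proof. It is not simpler than a pointwise observation already in the literature, which it carries through to the full statement. We go beyond that observation in two ways. We cover softmax outputs, which may be unable to represent the true class probabilities. We also prove a converse: a non-constant proper loss is robust for all non-singular noise matrices only if it is strictly proper.
\end{abstract}

\section{Introduction}

A classifier trained on corrupted labels learns to predict the corruption as well as the class. When the corruption is described by a known stochastic matrix $T$, one can compensate by changing the loss. Patrini \emph{et al.}~\cite{patrini} study two such changes. The \emph{backward} correction applies $T^{-1}$ to the vector of losses; as they point out, its guarantee was essentially known. The \emph{forward} correction applies $T^\top$ to the prediction. Its guarantee \cite[Theorem 2]{patrini} is what we regard as their main theorem.

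We want to prove that theorem with as little as possible. Two kinds of argument are available. The original one absorbs $T$ into a \emph{new link function}, argues that the resulting loss is again proper composite, and twice applies the formula for the minimizer of such a loss. The later one \cite{yoshida,zhang} observes that, at a fixed input and for predictions ranging over the whole simplex, the claim follows from the \emph{definition of properness}.

We have not found an idea simpler than this observation, and we claim no credit for it. What we offer is the following.
\begin{itemize}
\item We prove the full theorem directly from the definitions (Theorem~\ref{th:forward}). The clean problem is treated as the case $T=I$, so only one minimization is carried out. No continuity, convexity or integrability is assumed.
\item We prove the same conclusion for the softmax (Theorem~\ref{th:softmax}). This is the running example of \cite{patrini}, but it is not the inverse of a link defined on the whole simplex.
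\item We show that the two facts used in the proof, strict properness and injectivity of $T^\top$, are both necessary (Theorem~\ref{th:converse}). In particular, reading ``proper'' as ``strictly proper'' loses only the constant losses.
\end{itemize}

\section{Related work}

Three topics bear on this note.

\emph{Loss correction}. Unbiased corrected losses are developed in \cite{natarajan} for two classes and in \cite{vanrooyen} for general corruptions. The forward correction of \cite{patrini} builds on the noise layer of \cite{sukhbaatar}. A family containing both corrections is studied in \cite{bacaicoa}.

\emph{Proofs of forward robustness}. The closest works are \cite{yoshida,zhang,toner}. Yoshida \emph{et al.}~\cite[Example 9]{yoshida} remark that the corrected loss inherits properness when the noise matrix has a left inverse. Zhang \emph{et al.}~\cite[Section 2]{zhang} remark that, for a strictly proper loss and invertible $T$, the clean class probabilities uniquely minimize the corrected risk at each input. They refer to \cite{patrini} for the statement about the full risk, and go on to prove excess risk bounds for continuous losses. Toner and Storkey \cite[Section 4.1]{toner} state the integrated form of our inequality~(\ref{eq:key}) and its attainment, allowing any injective noise map.

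\emph{Proper losses}. For background on proper and composite losses see \cite{gneiting,reid}. A forecast improves, under any strictly proper loss, when it is moved along a segment towards the truth. This property is classical and is known as order sensitivity \cite{nau,fissler}. We use it for the softmax and include its one-line proof.

We do not know of an earlier statement of Theorem~\ref{th:softmax} for class probabilities on the boundary of the simplex, or of Theorem~\ref{th:converse}(2).

\section{Preliminaries}\label{sec:prelim}

There are $c\ge2$ classes, identified with the vertices $\ve^1,\dots,\ve^c$ of the probability simplex $\Delta\subset\Real^c$. We write $\one=(1,\dots,1)^\top$ and $\vu=\one/c$. A vector is \emph{positive} if all its coordinates are. The pair $(\vx,\vy)$ of input and clean label has an arbitrary distribution, with $\vx\in\mathcal X\subseteq\Real^d$. The vector of probabilities of $\vy$ given $\vx$ is $\veta=\veta(\vx)\in\Delta$. All maps are taken to be Borel measurable.

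A loss is a map $\vell\colon\Delta\to(-\infty,\infty]^c$, where $\ell_i(\vq)$ is the cost of predicting $\vq$ when the label is $\ve^i$. Its mean under a label distribution $\vp$ is
\[
L(\vp,\vq)=\vp^\top\vell(\vq),\qquad\text{with } 0\cdot\infty=0 .
\]
The loss is \emph{proper} if $L(\vp,\vq)\ge L(\vp,\vp)$ for all $\vp,\vq\in\Delta$. It is \emph{strictly proper} if, in addition, equality holds only for $\vq=\vp$. Cross-entropy and square loss are strictly proper.

These definitions already settle all questions of integrability. A proper loss is bounded below, since $\ell_i(\vq)\ge\ell_i(\ve^i)$, so every risk below is well defined. For a strictly proper loss, $L(\vp,\vp)$ is strictly less than another value and is therefore finite. Hence $\vell(\vp)$ is finite for positive $\vp$, and for all $\vp\in\Delta$,
\begin{equation}\label{eq:bounded}
L(\vp,\vp)\le L(\vp,\vu)\le\max\nolimits_i\ell_i(\vu)<\infty .
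\end{equation}

A \emph{link} is a bijection $\vpsi$ from $\Delta$ onto a set $\mathcal V\subseteq\Real^c$. A \emph{model} is any map $\vh\colon\mathcal X\to\mathcal V$, and its prediction is $\vq=\vpsi^{-1}(\vh(\vx))$. In \cite[Section 4.2]{patrini}, a \emph{proper composite} loss $\vell\circ\vpsi^{-1}$ is taken to have $\vpsi(\veta)$ as its unique risk minimizer. For $\vx$ concentrated at a point, this says precisely that $\vell$ is strictly proper, so that is the hypothesis we use.

\section{Label noise and corrected losses}

The learner sees a noisy label $\tilde{\vy}$. Given $\vx$ and $\vy=\ve^i$, it equals $\ve^j$ with probability $T_{ij}$. Any row-stochastic $c\times c$ matrix $T$ is called a \emph{noise matrix}. Summing over $i$ shows that $\tilde{\vy}$ has distribution $T^\top\veta$ given $\vx$.

\subsection{The backward correction}

We recall this case for completeness. If $T$ is non-singular and $\vell(\vq)$ is finite, the corrected loss $T^{-1}\vell(\vq)$ has noisy conditional mean
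\[
(T^\top\veta)^\top\,T^{-1}\vell(\vq)=\veta^\top\vell(\vq),
\]
which is the clean conditional mean of $\vell(\vq)$. The two risks are thus equal, and so are their minimizers. This is \cite[Theorem 1]{patrini}, with the same proof. It is not used below.

\subsection{The forward correction}

Here the prediction $\vq$ is charged the loss $\vell(T^\top\vq)$ against the noisy label. Conditioning on $\vx$, the risk of a model is
\begin{equation}\label{eq:risk}
R_T(\vh)=\E_{\vx}\,L(T^\top\veta,\,T^\top\vq).
\end{equation}
The risk of the uncorrected loss on clean labels is $R_I$.

\begin{theorem}[{\cite[Theorem 2]{patrini}}]\label{th:forward}
For every strictly proper loss, every link and every non-singular noise matrix $T$,
\[
\argmin_{\vh}R_T(\vh)=\argmin_{\vh}R_I(\vh).
\]
Both sides consist of the models with $\vh=\vpsi(\veta)$ almost surely.
\end{theorem}

\begin{pf}
At every $\vx$, strict properness gives
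\begin{equation}\label{eq:key}
L(T^\top\veta,\,T^\top\vq)\ \ge\ L(T^\top\veta,\,T^\top\veta),
\end{equation}
with equality iff $T^\top\vq=T^\top\veta$, that is, iff $\vq=\veta$. The right side is bounded by (\ref{eq:bounded}), does not depend on $\vh$, and is attained by the model $\vpsi(\veta)$. Taking expectations, $\vh$ minimizes $R_T$ iff $\vq=\veta$ almost surely. This condition is the same for every non-singular $T$, including $T=I$.
\end{pf}

The original proof goes through the second link $\bm\phi(\vp)=\vpsi((T^\top)^{-1}\vp)$. Dropping it also removes a small gap. The domain of $\bm\phi$ is said in \cite{patrini} to be $\Delta$, but it is $T^\top\Delta$, the convex hull of the rows of $T$. This equals $\Delta$ only when $T$ is a permutation matrix. That proof therefore needs the minimizer formula for links on a subset of the simplex, and checking this formula amounts to (\ref{eq:key}). Table~\ref{tab} compares the arguments.

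\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
argument & second link & risk & predictions in\\
\midrule
\cite{patrini} & yes & full & $\Delta$\\
remarks in \cite{yoshida,zhang} & no & at one input & $\Delta$\\
Theorem~\ref{th:forward} & no & full & $\Delta$\\
Theorem~\ref{th:softmax} & no & full & interior of $\Delta$\\
\bottomrule
\end{tabular}
\caption{Arguments for the forward correction.}
\label{tab}
\end{table}

\subsection{The case of the softmax}

The softmax $s_i(\bm z)=e^{z_i}/\sum_k e^{z_k}$ produces only positive vectors. If $\veta$ has a zero coordinate, as it does whenever the input determines the label, then no model attains equality in (\ref{eq:key}). The bound alone then says nothing about minimizers. Instead, we improve any wrong prediction by moving it halfway to the truth.

\begin{theorem}\label{th:softmax}
Let $\vell$ be strictly proper and $T$ non-singular. Let $\vh$ range over all maps $\mathcal X\to\Real^c$, and put $\vq=\bm s(\vh(\vx))$ in (\ref{eq:risk}). Then $\vh$ minimizes $R_T$ iff $\vq=\veta$ almost surely. In particular, $R_T$ and $R_I$ have the same, possibly empty, set of minimizers.
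\end{theorem}

\begin{pf}
Sufficiency follows from (\ref{eq:key}). For necessity, note that $T$ has no zero column, so $T^\top$ preserves positivity. All loss values below are therefore finite. Constant models have finite risk, and hence so does any minimizer $\vh$.

Let $\vh'=\log\frac{\veta+\vq}{2}$, taken coordinate-wise. This model predicts $(\veta+\vq)/2$. Write $\va=T^\top\veta$, $\vb=T^\top\vq$ and $\vm=(\va+\vb)/2$. Since $L$ is linear in its first argument, the inequality $L(\vm,\vb)\ge L(\vm,\vm)$ rearranges to
\[
L(\va,\vb)-L(\va,\vm)\ \ge\ L(\vb,\vm)-L(\vb,\vb).
\]
The right side is non-negative. It vanishes only if $\vm=\vb$, that is, only if $\vq=\veta$. The left side has expectation $R_T(\vh)-R_T(\vh')\le0$. Hence $\vq=\veta$ almost surely.
\end{pf}

\subsection{Digression: both hypotheses are needed}

We return to a link $\vpsi$ on the whole simplex. Call $\vell$ \emph{robust to} $T$ if $R_T$ and $R_I$ have the same minimizers for every distribution of $(\vx,\vy)$.

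Properness alone does not ensure robustness. Take the zero-one loss of the most probable class, with ties broken by index, which is proper. Let
\[
T=\begin{bmatrix}1&0\\ 1/2&1/2\end{bmatrix},\qquad
\veta=\begin{bmatrix}1/3\\ 2/3\end{bmatrix}.
\]
Then $T^\top\veta=(2/3,1/3)^\top$, so the prediction $\ve^1$ minimizes $R_T$ but not $R_I$. The next result shows that some failure of this kind is unavoidable without strictness.

\begin{theorem}\label{th:converse}
\leavevmode
\begin{enumerate}
\item[(1)] A strictly proper loss is robust to $T$ iff $T$ is non-singular.
\item[(2)] A non-constant proper loss is robust to every non-singular $T$ iff it is strictly proper.
\end{enumerate}
\end{theorem}

\begin{pf}
Theorem~\ref{th:forward} gives both ``if'' parts. For the converses, let $\vell$ be proper, and write $\vp\to\vq$ when $L(\vp,\vq)=L(\vp,\vp)$. Concentrate $\vx$ at one point with $\veta=\vp$. A prediction $\vq$ then minimizes $R_T$ iff $T^\top\vp\to T^\top\vq$. So robustness to $T$ implies that, for all $\vp,\vq\in\Delta$,
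\begin{equation}\label{eq:ties}
\vp\to\vq\quad\Longleftrightarrow\quad T^\top\vp\to T^\top\vq .
\end{equation}

(1) Suppose $T^\top\bm v=\bm0$ with $\bm v\ne\bm0$. Since $T\one=\one$, we have $\one^\top\bm v=\one^\top T^\top\bm v=0$. Thus $\vq=\vu+\epsilon\bm v$ lies in $\Delta$ for small $\epsilon>0$, and $T^\top\vq=T^\top\vu$. Then (\ref{eq:ties}) would give $\vu\to\vq$, contradicting strictness.

(2) Suppose that $\vell$ is robust to every non-singular $T$, and that $\vp\to\vq$ for some $\vp\ne\vq$. Take any $\vp'\ne\vq'$ in $\Delta$. Two distinct probability vectors are linearly independent, so each of the pairs $(\vp,\vq)$ and $(\vp',\vq')$ extends to a basis of $\Real^c$ by adding vertices of $\Delta$. Let $A$ map the first basis to the second. Then $A$ is non-singular, and
\[
A\vp=\vp',\qquad A\vq=\vq',\qquad \one^\top A=\one^\top .
\]
For $0<\epsilon<1$ put
\[
C=(1-\epsilon)\,\vu\one^\top+\epsilon I,
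\]
so that $CA=(1-\epsilon)\,\vu\one^\top+\epsilon A$. The columns of $C$ and of $CA$ sum to one, and their entries are positive when $\epsilon$ is small. Both matrices are non-singular, because the eigenvalues of $C$ are $1$ and $\epsilon$. We may therefore apply (\ref{eq:ties}), first with $T^\top=CA$ and then with $T^\top=C$:
\[
\vp\to\vq\ \Longrightarrow\ C\vp'\to C\vq'\ \Longrightarrow\ \vp'\to\vq' .
\]
Choosing $\vp'=\ve^i$ gives $\ell_i(\vq')=\ell_i(\ve^i)$ for all $i$ and $\vq'$. So $\vell$ is constant.
\end{pf}

\section{Discussion and Conclusion}

Forward correction works because a strictly proper loss identifies the distribution of the observed label, and a non-singular $T$ sends different distributions to different ones. Theorem~\ref{th:forward} uses each fact once, and Theorem~\ref{th:converse} shows that neither can be dropped. This is a statement about hypotheses, not a lower bound on the length of proofs, but it indicates why there is little left to remove from the observation of \cite{yoshida,zhang}.

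As in \cite{patrini}, the guarantee concerns a known $T$, the population risk and an unrestricted class of models. It does not address training on a finite sample, where forward correction can overfit even when $T$ is exact \cite{toner,feng}.

{\small
\begin{thebibliography}{13}\itemsep=-1pt

\bibitem{bacaicoa}
D.~Bacaicoa-Barber and J.~Cid-Sueiro.
A unified view of forward and backward losses for learning from weak labels.
\emph{Machine Learning}, 2025.

\bibitem{feng}
C.~Feng, Z.~Zhi, Z.~Huang, J.~Ge, L.~Xiao, N.~Sebe, G.~Tzimiropoulos, and I.~Patras.
Deconstructing the failure of ideal noise correction: A three-pillar diagnosis.
In \emph{CVPR}, 2026. arXiv:2603.12997.

\bibitem{fissler}
T.~Fissler and J.~F. Ziegel.
Order-sensitivity and equivariance of scoring functions.
\emph{Electronic Journal of Statistics}, 13, 2019. arXiv:1711.09628.

\bibitem{gneiting}
T.~Gneiting and A.~E. Raftery.
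Strictly proper scoring rules, prediction, and estimation.
\emph{JASA}, 102:359--378, 2007.

\bibitem{natarajan}
N.~Natarajan, I.~S. Dhillon, P.~K. Ravikumar, and A.~Tewari.
Learning with noisy labels.
In \emph{NIPS}, 2013.

\bibitem{nau}
R.~F. Nau.
Should scoring rules be ``effective''?
\emph{Management Science}, 31(5):527--535, 1985.

\bibitem{patrini}
G.~Patrini, A.~Rozza, A.~K. Menon, R.~Nock, and L.~Qu.
Making deep neural networks robust to label noise: a loss correction approach.
In \emph{CVPR}, 2017. arXiv:1609.03683.

\bibitem{reid}
M.~D. Reid and R.~C. Williamson.
Composite binary losses.
\emph{JMLR}, 11:2387--2422, 2010.

\bibitem{sukhbaatar}
S.~Sukhbaatar, J.~Bruna, M.~Paluri, L.~Bourdev, and R.~Fergus.
Training convolutional networks with noisy labels.
In \emph{ICLR Workshops}, 2015.

\bibitem{toner}
W.~Toner and A.~Storkey.
Label noise: Correcting the forward-correction.
arXiv:2307.13100, 2023.

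\bibitem{vanrooyen}
B.~van Rooyen and R.~C. Williamson.
A theory of learning with corrupted labels.
\emph{JMLR}, 18:1--50, 2018.

\bibitem{yoshida}
S.~M. Yoshida, T.~Takenouchi, and M.~Sugiyama.
Lower-bounded proper losses for weakly supervised classification.
In \emph{ICML}, 2021. arXiv:2103.02893.

\bibitem{zhang}
J.~Zhang, Y.~Wang, and C.~Scott.
Learning from label proportions by learning with label noise.
In \emph{NeurIPS}, 2022. arXiv:2203.02496.

\end{thebibliography}
}

\end{document}
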